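# A SHORT PROOF OF FIXED-TIME CONVERGENCE FOR TIME-VARYING SECOND-ORDER DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Nguyen, Eberhard, Yu, and Li on the well-posedness and fixed-time stability of their second-order time-varying dynamics, for strongly convex functions with Lipschitz gradient and under their conditions on the coefficients. One sign in those conditions must be corrected, and we show by an example that the statement fails as printed. A single Lyapunov inequality covers both versions of the dynamics. The proof uses no second derivatives and only one of the four divergence conditions of the original theorem.

**Keywords.** Fixed-time convergence; Nonsmooth Lyapunov function; Second-order dynamics; Time-varying systems; Uniqueness of solutions.

## 1. Introduction

Differential equations are a standard tool for designing and analyzing optimization methods. When the vector field is not Lipschitz at a minimizer, trajectories may reach that minimizer exactly. The Lyapunov theory of such finite-time convergence was developed in [2]. Fixed-time stability, where one bound on the settling time serves all initial states, was introduced in [14].

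These notions were first applied to optimization through first-order flows. Normalized gradient flows were studied in [4], fixed-time gradient flows in [5], and versions with time-varying coefficients in [11]. In [12], it was shown that an exponentially stable autonomous system, under Lipschitz and growth conditions, can be rescaled into a fixed-time stable one with the same Lyapunov function.

Fixed-time flows with momentum were proposed in [1, 3]. Nguyen, Eberhard, Yu, and Li [10] introduced two versions of a second-order dynamics with time-varying coefficients. Their main result [10, Theorem 3.1] asserts existence, uniqueness, and fixed-time stability. Its proof uses a general well-posedness criterion, four lemmas, and a weighted form of the Lyapunov function of [3]. It treats four cases and concludes with a stability theorem from [11]. More recently, a quadratic Lyapunov function was used in [16] for a constant-coefficient analogue of the second version. For a gradient field, the condition there reads $\lambda\alpha^2>L^2/\mu$ in the notation below, whereas [10] requires only $\lambda\alpha^2>L$.

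This paper gives a more direct proof of the theorem in [10]. Our Lyapunov function combines the objective gap with the positive part of one quadratic form. Where the form is nonpositive, the objective itself decreases fast enough. Where it is positive, the hypotheses of both versions reduce to the same scalar inequality. We obtain one decay estimate on the whole state space and integrate it directly. We also correct a sign in the hypotheses of [10], and our argument covers two points that the proof there leaves open (Remarks 3.1 and 3.2).

Several ingredients are borrowed. A gradient–velocity cross term is classical for the heavy ball equation [7, 13], and it was used for finite-time flows in [17]. The weight $\alpha(t)$ comes from [10]. The passage from a quadratic decay estimate to a settling time follows [11, 12, 14]. The property of power maps behind our uniqueness proof is known as $\delta$-monotonicity, and it was applied to uniqueness for autonomous equations in [8]. To our knowledge, truncating the quadratic form is new for these dynamics.

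Section 2 introduces the dynamics and treats local existence and uniqueness. Section 3 proves the Lyapunov inequality and the main theorem. Section 4 gives two examples concerning the hypotheses.

## 2. Local Existence and Uniqueness of Solutions

Throughout, $f:\mathbb R^d\to\mathbb R$ is differentiable with $L$-Lipschitz gradient, $p\in(0,1)$, $q<0$, and $\kappa>0$. As in [10, Lemma 3.1], the coefficients $\alpha,\beta_1,\beta_2,\gamma,\lambda>0$, $k\ge0$, and $\ell$ are continuous real functions on $[t_0,+\infty)$. Let
$$\psi(t,s)=\beta_1(t)s^{-p}+\beta_2(t)s^{-q}\quad(s>0),\qquad \psi(t,0)=0.$$
For a state $(x,u)\in\mathbb R^d\times\mathbb R^d$ at time $t$, write
$$g=\nabla f(x),\quad w=\alpha u,\quad e=g-w,\quad \phi=\max\{\|g\|,\kappa\|e\|\},\quad \theta=\gamma\psi(t,\phi)+k.$$
The dynamics of [10] is
$$\begin{cases}\dot x=-\theta u,\\ \dot u=(\lambda\omega-\ell)e,\\ x(t_0)=x_0,\quad u(t_0)=u_0,\end{cases}\tag{2.1}$$
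where either $\omega=\psi(t,\kappa\|e\|)$ or $\omega=\theta$.

**Proposition 2.1.** *For either choice of $\omega$, the following hold.*

*(1) System (2.1) has a $C^1$ solution on a maximal interval $[t_0,\bar\tau)$, and any maximal solution with $\bar\tau<+\infty$ is unbounded.*

*(2) If two solutions agree at a time $t_1$ at which $\phi>0$, then they agree on some interval $[t_1,t_1+\varepsilon]$ with $\varepsilon>0$.*

*Proof.* (1): We have $\|e\|\le\phi/\kappa$ and $\alpha\|u\|\le(1+1/\kappa)\phi$. Also, $s\psi(t,s)\to0$ as $s\to0$, locally uniformly in $t$. Hence the right-hand side of (2.1) is continuous, and Peano's theorem and the continuation theorem [6, Chapter I] give the claim.

(2): Near the common point, $\phi$ is bounded away from zero, so $\theta$ is Lipschitz in $(x,u)$, uniformly in $t$. If $\omega=\theta$, the Picard–Lindelöf theorem applies.

Let $\omega=\psi(t,\kappa\|e\|)$. We work on a short interval $[t_1,t_1+\varepsilon]$ and denote by $\Delta$ the difference of a quantity between the two solutions. For $y\neq0$, the Jacobian of $\|y\|^{-r}y$ is $\|y\|^{-r}(I-ryy^\top/\|y\|^2)$. The Jacobian of $y\mapsto\psi(t,\kappa\|y\|)y$ is therefore symmetric, with eigenvalues between $(1-p)\psi$ and $(1-q)\psi$. Integrate it along the segment joining the two values of $e$. Since $p<1$, the integral converges even if the segment meets the origin. We obtain
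$$\Delta(\omega e)=A\,\Delta e,\qquad (1-p)mI\preceq A\preceq(1-q)mI,$$
for some symmetric $A=A(t)$ and some $m=m(t)\ge0$. (If $\Delta e=0$, take $A=0$ and $m=0$.) Since $\Delta e=\Delta g-\alpha\Delta u$,
$$\langle\Delta u,\Delta(\omega e)\rangle\le m\|\Delta u\|\big((1-q)L\|\Delta x\|-(1-p)\alpha\|\Delta u\|\big).\tag{2.2}$$
Set
$$K=\frac{(1-q)L}{(1-p)\min_{[t_1,t_1+\varepsilon]}\alpha},\qquad D=\max\{K^2\|\Delta x\|^2,\|\Delta u\|^2\}.$$
The function $D$ is Lipschitz, and almost everywhere its derivative is that of an entry attaining the maximum. For the first entry, $\dot D\le2K^2\|\Delta x\|\|\Delta(\theta u)\|$. For the second, the right-hand side of (2.2) is nonpositive, so $\dot D\le2|\ell|\|\Delta u\|\|\Delta e\|$. Since $\theta u$ and $e$ are Lipschitz in $(x,u)$, both bounds give $\dot D\le CD$ for a constant $C$. As $D(t_1)=0$, Gronwall's inequality yields $D=0$. □

## 3. Fixed-Time Convergence of the Second-order Dynamics

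Let $f$ be $\mu$-strongly convex with minimizer $x^*$, and set $F=f(x)-f(x^*)$. We use the standard inequalities
$$\mu\|x-x^*\|\le\|g\|\le L\|x-x^*\|,\qquad 2\mu F\le\|g\|^2\le2LF.\tag{3.1}$$
We assume that $\alpha$ is differentiable with $\dot\alpha\le0$, and that one of the following conditions holds on $[t_0,+\infty)$. Here $s_+=\max\{s,0\}$.

**(C1)** $\omega=\psi(t,\kappa\|e\|)$, $\kappa>1$, $\kappa^{-p}\beta_1v_1\ge v_2$, and $\kappa^{-q}\beta_2v_1\ge v_2$, where
$$v_1=\lambda\alpha^2-L\gamma,\qquad v_2=\alpha^2\ell_++Lk.$$

**(C2)** $\omega=\theta$, $\ell\le0$, and $\lambda\alpha^2\ge L$.

Take $\delta=(1-\kappa^{-2})/5$ under (C1) and $\delta=1/5$ under (C2). Define
$$N=\|g\|^2+\|w\|^2,\qquad Q=\|e\|^2-\|g\|^2+\delta N=\|w\|^2-2\langle g,w\rangle+\delta N.$$
Our Lyapunov function is
$$V=\alpha E,\qquad E=2(2+\delta)LF+Q_+.$$
By (3.1) and $\|e\|^2-\|g\|^2\le Q_+\le3N$,
$$\tfrac13N\le\|g\|^2+\|e\|^2\le E\le3(1+L/\mu)N.\tag{3.2}$$
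Thus $E$, $N$, and $\phi^2$ are comparable, with constants depending only on $L$, $\mu$, and $\kappa$.

**Lemma 3.1.** *Under the above assumptions, along every solution of (2.1), $V$ is locally absolutely continuous and*
$$\dot V\le-\delta L\theta N\quad\text{almost everywhere.}\tag{3.3}$$

*Proof.* An everywhere differentiable function with locally integrable derivative is locally absolutely continuous [15, Theorem 7.21]. This applies to the monotone function $\alpha$. Since $g$ is locally Lipschitz in $t$, the functions $Q_+$ and $V$ are locally absolutely continuous too. Fix a time at which $g$ and $Q_+$ are differentiable. With $b=\alpha^2(\lambda\omega-\ell)$, system (2.1) gives
$$\alpha\dot F=-\theta\langle g,w\rangle,\qquad \alpha\|\dot g\|\le L\theta\|w\|,\qquad \alpha\dot w=\dot\alpha w+be.\tag{3.4}$$

*Case 1: $Q\le0$.* Then $2\langle g,w\rangle\ge\delta N$, and $Q_+$ has derivative zero because it is at a minimum. Hence
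$$\dot V\le-2(2+\delta)L\theta\langle g,w\rangle\le-\delta L\theta N.$$

*Case 2: $Q>0$.* We first show that
$$b\ge L\theta.\tag{3.5}$$
This is immediate under (C2). Under (C1), the inequality $\kappa\|e\|\le\|g\|$ would give $N\le5\|g\|^2$ and hence $Q\le(\kappa^{-2}-1+5\delta)\|g\|^2=0$. Therefore $\kappa\|e\|>\|g\|$, so $\theta=\gamma\omega+k$ and
$$b-L\theta\ge v_1\omega-v_2\ge v_2\big(\|e\|^{-p}+\|e\|^{-q}-1\big)\ge0.$$
The last step holds because $v_2\ge0$ and one of the two powers is at least $1$.

Now put $z=(1+\delta)w-g$, so that $\dot Q=2\langle z,\dot w\rangle+2\langle\delta g-w,\dot g\rangle$. By (3.4),
$$\dot V\le\dot\alpha\big(E+2\langle z,w\rangle\big)+2b\langle z,e\rangle+2L\theta\big(\|w\|^2+\delta\|g\|\|w\|-(2+\delta)\langle g,w\rangle\big).\tag{3.6}$$
Expanding the inner products and using (3.2), we find
$$\begin{aligned}2\langle z,w\rangle&=Q+(1+\delta)\|w\|^2-\delta\|g\|^2\ge-E,\\ 2\langle z,e\rangle&=-Q-(1+\delta)\|e\|^2-(1-2\delta)\|g\|^2\le0.\end{aligned}$$
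We may therefore drop the first term of (3.6) and, by (3.5), replace $b$ with $L\theta$. Since
$$\langle z,e\rangle=(2+\delta)\langle g,w\rangle-\|g\|^2-(1+\delta)\|w\|^2,$$
the terms in $\langle g,w\rangle$ cancel, leaving
$$\dot V\le-2L\theta\big(\|g\|^2+\delta\|w\|^2-\delta\|g\|\|w\|\big)\le-\delta L\theta N.\qquad\square$$

For the given initial time $t_0$, the equilibrium $(x^*,0)$ is *fixed-time stable* if it is Lyapunov stable and there is $T<+\infty$, independent of $(x_0,u_0)$, such that $(x(t),u(t))=(x^*,0)$ for all $t\ge T$. Set
$$a_1=\gamma\beta_1\alpha^{\frac{p-2}{2}},\qquad a_2=\gamma\beta_2\alpha^{\frac{q-2}{2}}.$$

**Theorem 3.1** (Well-posedness and fixed-time stability)**.** *In the setting of Section 2, suppose that $f$ is $\mu$-strongly convex, $\alpha$ is differentiable with $\dot\alpha\le0$, $\int_{t_0}^{+\infty}a_1(t)\,dt=+\infty$, and (C1) or (C2) holds. Then, for every $(x_0,u_0)$, system (2.1) has a unique solution on $[t_0,+\infty)$, and $(x^*,0)$ is fixed-time stable. In particular, $x(t)$ reaches $x^*$ in fixed time.*

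*Proof.* *Existence.* By Lemma 3.1, $V$ is nonincreasing along every solution. On any compact interval $[t_0,\tau]$, the function $\alpha$ lies between positive constants. By (3.1) and (3.2), $V$ is then comparable to $\|x-x^*\|^2+\|u\|^2$. Hence, as long as the solution exists and $t\le\tau$,
$$\|x(t)-x^*\|^2+\|u(t)\|^2\le C_\tau\big(\|x_0-x^*\|^2+\|u_0\|^2\big),\tag{3.7}$$
with $C_\tau$ independent of the solution. By Proposition 2.1(1), every maximal solution is global.

*Uniqueness.* Suppose that two distinct solutions have the same initial value, and let $t_1$ be the largest time such that they agree on $[t_0,t_1]$. Proposition 2.1(2) forces $\phi=0$ at $t_1$, so $V(t_1)=0$. Both solutions then remain at $(x^*,0)$, a contradiction.

*Fixed-time stability.* We have $\theta\ge\gamma\psi(t,\phi)$, and both $N$ and $\phi^2$ are comparable to $V/\alpha$. Thus (3.3) gives a constant $c>0$, depending only on $L,\mu,\kappa,p,q$, such that
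$$\dot V\le-2c\big(a_1V^{1-p/2}+a_2V^{1-q/2}\big).$$
While $V>0$, it follows that, almost everywhere,
$$\frac{d}{dt}V^{q/2}\ge c|q|a_2,\qquad \frac{d}{dt}V^{p/2}\le-cpa_1.\tag{3.8}$$
Since the integral of $a_1$ diverges, we can define $T>t_0+1$, independently of $(x_0,u_0)$, by
$$cp\int_{t_0+1}^{T}a_1(t)\,dt=R,\qquad R=\Big(c|q|\int_{t_0}^{t_0+1}a_2(t)\,dt\Big)^{p/q}.$$
Suppose that $V(T)>0$, so that $V>0$ on $[t_0,T]$. As $p/q<0$, the first inequality in (3.8) gives $V(t_0+1)^{p/2}\le R$. The second then gives $V(T)^{p/2}\le R-R=0$, a contradiction. Hence $(x(t),u(t))=(x^*,0)$ for all $t\ge T$. Consequently, (3.7) holds for all $t\ge t_0$ with the constant $C_T$, which proves Lyapunov stability. □

**Remark 3.1** (Relation to the original statement)**.** In [10, Theorem 3.1(1)], $v_2$ is printed as $\alpha^2\ell_+-Lk$. Example 4.1 shows that the statement is false with this sign. The plus sign in (C1) is the one that the estimates in [10] produce, and it matches the parameter choice in [10, Remark 3.1(1)]. The correction does not affect the case $k=0$ or part (2) of that theorem.

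With this correction, Theorem 3.1 contains both parts of [10, Theorem 3.1]. Indeed, the latter makes the following additional assumptions:

- $f$ is twice differentiable, and $\int_{t_0}^{+\infty}a_2(t)\,dt=+\infty$;
- in part (1), $\kappa>\sqrt{L/\mu}$ (where $L/\mu\ge1$), the two inequalities between $v_1$ and $v_2$ are strict, and their weighted margins have divergent integrals;
- in part (2), $\lambda\alpha^2>L$.

Our hypotheses persist when $t_0$ is increased, so the conclusion also holds from every later initial time, with $T$ depending on that time.

**Remark 3.2** (Relation to the original proof)**.** Two steps above cannot be replaced by their counterparts in [10]. First, uniqueness is derived there from local Lipschitz continuity of the vector field. For $\omega=\psi(t,\kappa\|e\|)$, the term $\|e\|^{-p}e$ violates this property at states with $\nabla f(x)=\alpha u\ne0$. Proposition 2.1(2) covers these states.

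Second, [10] obtains different decay coefficients in the regions $\|g\|\ge\kappa\|e\|$ and $\|g\|<\kappa\|e\|$. A trajectory may move between the regions, and the smaller coefficient need not have a divergent integral (Example 4.2). Inequality (3.3) is the same at every state.

**Remark 3.3** (Beyond strong convexity)**.** Strong convexity enters only through (3.1). Suppose instead that $f$ has a Lipschitz gradient and a unique minimizer, and satisfies the Polyak–Łojasiewicz inequality $2\mu F\le\|g\|^2$. By [9, Theorem 2], it satisfies the error bound $\mu\|x-x^*\|\le\|g\|$, after decreasing $\mu$ if necessary. The upper bounds in (3.1) need no convexity. Hence Theorem 3.1 holds for these functions as well.

## 4. Examples

In both examples, $d=1$, $f(x)=x^2/2$, $L=\mu=1$, $\kappa=2$, and $\alpha=\beta_1=\beta_2=\gamma=1$. Thus $a_1=a_2=1$.

**Example 4.1** (The sign in $v_2$)**.** Let $\omega=\psi(t,\kappa|e|)$, $\lambda=2$, and $k=\ell=4$. Then $v_1=1$ and $\alpha^2\ell_+-Lk=0$. With the printed sign, the functions $u_1,u_2$ of [10, Theorem 3.1(1)] are the positive constants $2^{-p}$ and $2^{-q}$, so all the printed hypotheses hold. However, at $(x,u)=(1/2,0)$ we have $\omega=\psi(t,1)=2$ and $\lambda\omega-\ell=0$. This state is an equilibrium of (2.1), although $x^*=0$.

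**Example 4.2** (An integrable margin)**.** Let $\omega=\theta$, $k=\ell=0$, and $\lambda(t)=1+\exp(-t)$. The hypotheses of [10, Theorem 3.1(2)] hold. The Lyapunov function used there is $W=g^2+e^2$, and direct differentiation gives
$$\dot W=-2\theta\big(g^2+\exp(-t)\,e^2\big).$$
At states with $g=0$, this reads $\dot W=-2\exp(-t)\,\theta W$. Thus every estimate $\dot W\le-\rho(t)\theta W$ with $\rho\ge0$ that is valid at all states has an integrable coefficient $\rho$. In contrast, (3.2) and (3.3) give $\dot V\le-\theta V/30$. The same bound holds in the limiting case $\lambda\equiv1$.

## 5. Conclusion

We proved the fixed-time convergence theorem of [10], with one necessary sign correction, from a single Lyapunov inequality and a local Gronwall estimate. Conditions (C1) and (C2) serve only to ensure that $\alpha^2(\lambda\omega-\ell)\ge L\theta$ where $Q>0$. For this reason both versions of the dynamics have the same convergence proof, and no strict margin in that inequality is needed.
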